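# Kolmogorov Convergence of Discretely Observed Functional Data with Applications to Band Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Real-valued continuous curves are observed completely, or interpolated from noise-free values. Their empirical measure is studied in the Kolmogorov distance, the largest error in the probability of lying between two arbitrary functions. This distance controls band depth and halfregion depth on the whole of $C([0,1])$. If the mesh of the design vanishes and the interpolants have continuous marginals, each of these depths is uniformly consistent if and only if its population version is continuous.

For curves in a Hölder ball of order $\alpha\in(0,2]$, $\alpha\ne1$, with Lipschitz distribution functions, the sample depths on a regular grid of mesh $1/m$ attain the minimax rate $n^{-\alpha/(1+\alpha)}+n^{-1/2}+m^{-\alpha}$. If $\alpha>1$ and the design is fine enough, band depth obeys a uniform central limit theorem. For a class of Gaussian processes of smoothness $H\in(0,1)$, including the Matérn processes, the Kolmogorov distance on such grids has the exact order $n^{-H/(1+H)}+m^{-H}$.

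**Keywords:** band depth, consistency, functional data, Gaussian process, halfregion depth, minimax rate

**MSC:** 62G20, 62R10, 60F17, 60G15

## 1. Introduction: Weak and Uniform Convergence for Functional Data

A sample of random curves may be recorded in full (**complete design**), or each curve may be known at finitely many points only (**discrete design**). In the second case the values are usually interpolated and then treated as curves. Nagy, Gijbels and Hlubinka (2016) justified this practice by showing that the empirical measure of the interpolants converges weakly to the true distribution. They deduced that every weakly continuous depth is consistent, uniformly on the function space.

Two problems remain. First, weak convergence carries no rate, and in the Wasserstein distance the rate for curves of finite smoothness is typically logarithmic (Lei, 2020). Second, their list of weakly continuous depths contains neither band depth nor halfregion depth (López-Pintado and Romo, 2009, 2011).

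The theory of these two depths is incomplete even under the complete design. The original uniform laws of large numbers concern restricted sets of functions. Gijbels and Nagy (2015) showed that consistency can fail, and recovered it by adjusting the depth. Kuelbs and Zinn (2015) added an independent random level to the curves. They obtained consistency and root-$n$ bounds for halfregion depth, over sets of functions obeying compactness or entropy conditions. Cascos and Molchanov (2017) proved uniform consistency for a fixed finite set of times. Nagy, Gijbels and Hlubinka (2016) asked whether discretization removes the inconsistency, and answered with a counterexample. To our knowledge, neither a necessary and sufficient condition nor a rate valid on the whole space was available for the unmodified depths.

We approach both problems through a Kolmogorov distance for curves. Section 2 determines when the empirical measure converges in this distance. Under smoothness and anti-concentration conditions it gives polynomial rates and, above smoothness one, a Donsker theorem. Section 3 finds the exact order for a class of rough Gaussian processes. Its main ingredient is a bound on the oscillation of such a process at its maximizer, uniform over all drifts. Section 4 treats depth. For example, with completely observed stationary Ornstein–Uhlenbeck curves, the expected uniform error of band depth of any order is of exact order $n^{-1/3}$.

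The qualitative part is related to the uniformity classes of Billingsley and Topsøe (1967), and to Molchanov's (1987) Glivenko–Cantelli theorem for random closed sets, which uses a similar no-touching condition. Chaining for classes of sets too large for a central limit theorem is classical; see Dudley (1982). Proofs of the theorems are in the Supplementary Material after the references.

## 2. Kolmogorov Convergence of Discretely Observed Functions

Let $\mathcal C=C([0,1])$ carry the uniform norm $\|\cdot\|$. Inequalities between functions, strict or not, are meant at every point. Let $X,X_1,X_2,\dots$ be independent with distribution $P$ on $\mathcal C$, and let $P_n$ be the empirical measure of $X_1,\dots,X_n$. Positive constants $c,C$ may change from line to line.

The curve $X_i$ is observed without noise at finitely many points. These may be random and may depend on the curves. Let $\tilde X_i$ be the linear interpolant, extended as a constant before the first and after the last point. Let $\nu(i)$ be the length of the longest interval into which the points cut $[0,1]$. The empirical measure of $\tilde X_1,\dots,\tilde X_n$ is $\tilde P_n$. The design condition of Nagy, Gijbels and Hlubinka (2016) is
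$$\nu(i)\to0\quad\text{in probability as } i\to\infty.\tag{D}$$
The complete design is included by setting $\tilde X_i=X_i$ and $\nu(i)=0$. In the *$m$-grid* design all curves are observed at $0,1/m,\dots,1$, and $m=\infty$ means the complete design.

A *corridor* is a set $[a,b]=\{y\in\mathcal C:a\le y\le b\}$, where $a,b:[0,1]\to[-\infty,\infty]$ are arbitrary. Corridors are closed. With $\mathcal E$ the class of all corridors, the *Kolmogorov distance* is
$$\rho(P,Q)=\sup_{E\in\mathcal E}|P(E)-Q(E)|.$$
The pointwise infimum and supremum of a compact subset of a corridor are continuous. By tightness, continuous $a,b$ therefore give the same supremum, and $\rho(\tilde P_n,P)$ is measurable on a complete probability space.

The two distribution functions of $P$ are $F(x)=\mathbb P(X\le x)$ and $\bar F(x)=\mathbb P(X\ge x)$. They are continuous on $\mathcal C$ exactly when $X$ does not touch any fixed curve:
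$$\mathbb P(\max(X-x)=0)=\mathbb P(\min(X-x)=0)=0\quad\text{for all }x\in\mathcal C.\tag{N}$$
Our converse statements use the condition
$$\tilde X_i(t)\text{ has no atoms, for every } i \text{ and } t.\tag{M}$$
Under the complete design, (M) says that the marginals of $P$ are continuous. It also holds if the design is independent of the curves and $(X(s),X(t))$ has a density for all $s\ne t$.

**Theorem 1.**

*(i) Condition (N) holds if and only if $\rho(Q_n,P)\to0$ for every sequence $Q_n$ converging weakly to $P$.*

*(ii) Under (N) and (D), $\rho(\tilde P_n,P)\to0$ in probability. The convergence is almost sure if $\nu(i)\to0$ almost surely.*

*(iii) If (M) holds and (N) fails, then $\liminf_n\rho(\tilde P_n,P)>0$ almost surely.*

For rates, we require the distribution functions to be Lipschitz:
$$F(x+\delta)-F(x)\le A\delta,\qquad \bar F(x-\delta)-\bar F(x)\le A\delta\qquad(x\in\mathcal C,\ \delta>0).\tag{L}$$

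**Lemma 1.** *Condition (L) holds in each of the following cases.*

*(a) $X=Y+Z$, where $Z$ is a real random variable, independent of $Y$, with density bounded by $A$.*

*(b) $X$ is Gaussian and $\operatorname{Var}X(t)>0$ for all $t$.*

*Proof.* We bound $\mathbb P(0<\max(X-x)\le\delta)$; the minimum is symmetric. For (a), condition on $Y$.

For (b), let $\sigma$ be the covariance function. Cover $[0,1]$ by finitely many closed intervals $I$, each with a point $s$ such that $g=\sigma(\cdot,s)/\sigma(s,s)\ge1/2$ on $I$. The process $X-X(s)g$ is independent of $X(s)$. Given this process, $\max_I(X-x)$ increases in $X(s)$ with slope at least $1/2$. It therefore falls in $(0,\delta]$ with probability at most $C\delta$. Sum over the intervals. ∎

For $\alpha\le1$, let $\|y\|_\alpha$ be the larger of $\|y\|$ and the $\alpha$-Hölder constant of $y$. For $1<\alpha\le2$, let $\|y\|_\alpha=\max(\|y\|,\|y'\|_{\alpha-1})$. Our smoothness condition, with $0<\alpha\le2$ and $0<q\le\infty$, is
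$$\mathbb P(\|X\|_\alpha>u)\le(B/u)^q\quad\text{for all }u>0.\tag{S}$$
Put $\beta=\alpha q/(q+1)$. For $q=\infty$, (S) means $\|X\|_\alpha\le B$ almost surely, and $\beta=\alpha$. For $n\ge2$ define
$$\varepsilon_n(\beta)=\begin{cases}n^{-\beta/(1+\beta)},&\beta<1,\\ n^{-1/2}\log n,&\beta=1,\\ n^{-1/2},&\beta>1,\end{cases}\qquad d_n(\beta)=\frac1n\sum_{i=1}^n\inf_{0\le r\le1}\{r^\beta+\mathbb P(\nu(i)>r)\}.$$
Condition (D) implies $d_n(\beta)\to0$, and $d_n(\beta)\le m^{-\beta}$ on the $m$-grid. In statements about rates and limit distributions the design may change with $n$.

**Theorem 2.** *Assume (L) and (S). If $\alpha>1$, assume also that every curve is observed at $0$ and $1$.*

*(i) With $C$ depending only on $\alpha,q,A,B$,*
$$\mathbb E\rho(\tilde P_n,P)\le C\{\varepsilon_n(\beta)+d_n(\beta)\}.$$

*(ii) If $\beta>1$ and $\sqrt n\,d_n(\beta)\to0$, then $\sqrt n\,\rho(\tilde P_n,P_n)\to0$ in probability, and $\sqrt n(\tilde P_n-P)$ converges weakly in $\ell^\infty(\mathcal E)$ to a tight $P$-Brownian bridge.*

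No regularity is required of the boundaries of the corridors. Part (ii) thus gives a limit distribution for the Kolmogorov–Smirnov statistic of a sample of curves. Its threshold cannot be lowered.

**Example 1.** Let $(T,Z)$ be uniform on the unit square and $X(t)=Z-|t-T|$. Then (L) and (S) hold with $\beta=1$. For a $1$-Lipschitz function $x$, we have $X\le x$ if and only if $Z\le x(T)$. After rotation by $45^\circ$, subgraphs of such functions are lower layers. The lower layers of a square are not a Donsker class for the uniform distribution (Dudley, 1979). Hence the weak convergence in (ii) fails, even under the complete design.

## 3. Application to Gaussian Processes

Consider first a Gaussian process with positive variance and $\|X\|_\alpha<\infty$ almost surely. It satisfies (L) by Lemma 1, and (S) for every finite $q$ by Fernique's theorem. For $\alpha>1$, Theorem 2(ii) thus applies with any $\beta\in(1,\alpha)$.

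For rough processes, Theorem 2 loses an arbitrarily small power of $n$. To find the exact order, fix $H\in(0,1)$ and assume:

**(G)** $X=Y+Z$, where $Y$ is a centred continuous Gaussian process and $Z$ is an independent, nondegenerate, centred normal variable. Moreover, for an even function $f$,
$$\mathbb E(X(s)-X(t))^2=\int_{\mathbb R}|e^{i\xi s}-e^{i\xi t}|^2f(\xi)\,d\xi,\qquad c(1+|\xi|)^{-1-2H}\le f(\xi)\le C|\xi|^{-1-2H}.$$

Fractional Brownian motion with an independent normal starting point satisfies (G). So does every centred stationary Gaussian process with spectral density of order $(1+|\xi|)^{-1-2H}$. Indeed, its Cameron–Martin space contains all smooth compactly supported functions. Hence some centred Gaussian variable $V$ has $\operatorname{Cov}(X(t),V)=1$ on $[0,1]$, and we can take $Z=V/\mathbb EV^2$. This covers the Matérn processes with $H<1$, in particular the Ornstein–Uhlenbeck process ($H=1/2$).

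**Theorem 3.** *Assume (G). There are $c,C,n_0$, depending only on $P$, with the following properties.*

*(i) For every design, $\mathbb E\rho(\tilde P_n,P)\le C\{n^{-H/(1+H)}+d_n(H)\}$.*

*(ii) On the $m$-grid, for $8\le m\le\infty$ and $n\ge n_0$,*
$$c\{n^{-H/(1+H)}+m^{-H}\}\le\mathbb E\rho(\tilde P_n,P)\le C\{n^{-H/(1+H)}+m^{-H}\}.$$

The paths have modulus of continuity $r^H\sqrt{\log(1/r)}$, yet no logarithm appears. The reason is that only the point where a curve comes closest to leaving a corridor matters. At that point the curve oscillates no more, in order, than at a fixed time.

**Proposition 1.** *Assume (G). Let $h:[0,1]\to(-\infty,\infty]$ be lower semicontinuous and not identically infinite. Put $U=X-h$, and let $\tau$ be the first maximizer of $U$. For $\delta,r>0$ and $p\ge1$,*
$$\mathbb E\operatorname{Leb}\{t:U(t)\ge\max U-\delta\}\le C\delta^{1/H},\tag{1}$$
$$\mathbb E\sup_{|s-\tau|\le r}|X(s)-X(\tau)|^p\le C_p\,r^{Hp}.\tag{2}$$
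*The constants do not depend on $h$.*

For fractional Brownian motion and $h=0$, related estimates with subpolynomial or logarithmic factors are in Molchan (1999) and Borovkov et al. (2017). We need both the absence of such factors and the uniformity in $h$.

## 4. Application to Functional Data Depth

The halfregion depth and the band depth of order $J\ge2$ are
$$HD(x;P)=\min\{F(x),\bar F(x)\},\qquad BD_J(x;P)=\mathbb P\Big(\min_{j\le J}X_j\le x\le\max_{j\le J}X_j\Big).$$
López-Pintado and Romo (2009) add up the orders $2,\dots,J$, and our upper bounds pass to such sums. Their $U$-statistic version of $BD_J$ differs from $BD_J(\cdot;\tilde P_n)$ by at most $J^2/n$.

Below, $D$ is $HD$ or $BD_J$, with $J=1$ for $HD$, and
$$\Delta_n=\sup_{x\in\mathcal C}|D(x;\tilde P_n)-D(x;P)|.$$

**Lemma 2.** *For all $P,Q$, we have $\sup_{x\in\mathcal C}|D(x;P)-D(x;Q)|\le J\rho(P,Q)$.*

*Proof.* This is clear for $HD$. For $BD_J$, fix all curves of a band but one, say $y$. The band contains $x$ if and only if $y(t)\le x(t)$ wherever all the others exceed $x(t)$, and $y(t)\ge x(t)$ wherever all the others are below $x(t)$. These $y$ form a corridor. Now replace $P$ by $Q$ in one coordinate at a time. ∎

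Following Nagy, Gijbels and Hlubinka (2016), call $D$ *weakly continuous at $P$* if $\sup_x|D(x;Q_n)-D(x;P)|\to0$ whenever $Q_n\to P$ weakly.

**Theorem 4.** *For every $P$, the following are equivalent:*

*(a) $x\mapsto D(x;P)$ is continuous on $\mathcal C$;*

*(b) $D$ is weakly continuous at $P$.*

*Both hold under (N). Under (D) they imply*

*(c) $\Delta_n\to0$ in probability.*

*If (M) holds and (a) fails, then $\liminf_n\Delta_n>0$ almost surely. Under (D) and (M), the three statements are therefore equivalent.*

In particular, under (D) both depths are uniformly consistent for every continuous Gaussian process with positive variance. When (a) fails, no design satisfying (M) restores uniform consistency.

Condition (M) cannot be omitted from the converse. For the point mass at the zero function, (a) fails although $\Delta_n=0$. Nor can (N) be replaced by continuity of the marginals, which suffices for the depths listed by Nagy, Gijbels and Hlubinka (2016).

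**Example 2.** Let $X(t)=\pm\{2+\cos2\pi(t+T)\}$, with a fair sign and an independent uniform $T$. The paths are analytic and the marginals have densities. If exactly one of $J$ curves is negative, their band contains the constant $-1$ but no smaller constant. Hence $BD_J$ is discontinuous at $-1$, and $HD$ jumps there from $1/2$ to $0$.

Condition (M) holds under the complete design, and under every design independent of the curves with $\nu(i)<1/2$. Neither depth is uniformly consistent under any of these designs.

We turn to rates and limit distributions.

**Theorem 5.**

*(i) The bounds of Theorems 2(i) and 3(i), multiplied by $J$, hold for $\mathbb E\Delta_n$ under the respective assumptions.*

*(ii) Under the assumptions of Theorem 2(ii), $\sqrt n\{BD_J(\cdot;\tilde P_n)-BD_J(\cdot;P)\}$ converges weakly in $\ell^\infty(\mathcal C)$ to a tight centred Gaussian process. Its covariance is $J^2\operatorname{Cov}(k_x(X),k_{x'}(X))$, where $k_x(y)$ is the probability that the band of $y,X_2,\dots,X_J$ contains $x$.*

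*(iii) Assume (G). For $HD$ and $BD_2$, the two-sided bound of Theorem 3(ii) holds for $\mathbb E\Delta_n$. For $m=\infty$ it holds for every $BD_J$, with $c,C,n_0$ depending also on $J$.*

The slow rates are not a defect of the sample depth. Fix $\alpha\in(0,2]$ and $A,B\ge2$. Let $\mathcal P_\alpha$ consist of the distributions satisfying (L) and $\|X\|_\alpha\le B$ almost surely. With the infimum over all estimators based on the observed data, put
$$R_n=\inf_{\hat D}\sup_{P\in\mathcal P_\alpha}\mathbb E\sup_{x\in\mathcal C}|\hat D(x)-D(x;P)|.$$

**Theorem 6.** *There is $c>0$, depending only on $\alpha$ and $J$, with the following properties.*

*(i) On the $m$-grid, $1\le m\le\infty$,*
$$R_n\ge c\{n^{-\alpha/(1+\alpha)}+n^{-1/2}+m^{-\alpha}\}.$$
*For $\alpha\ne1$, the estimator $D(\cdot;\tilde P_n)$ attains this rate.*

*(ii) For any given design that is independent of the curves and has at most $m$ points per curve, $R_n\ge c(nm)^{-\alpha/(2+\alpha)}$.*

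For $\alpha<1$, the complete-design rate is thus reached with $n^{1/(1+\alpha)}$ grid points, and no independent design reaches it with a smaller order of points per curve. For $\alpha>1$ the threshold on regular grids is $n^{1/(2\alpha)}$, the one found by Cai and Yuan (2011) for the mean.

Two cases are not settled here. At $\alpha=1$ the upper and lower bounds differ by up to a factor $\log n$. For a fixed Gaussian process on a finite grid and $J\ge3$, only the upper bound is proved.

## References

Billingsley, P., Topsøe, F., 1967. Uniformity in weak convergence. *Z. Wahrsch. Verw. Gebiete* 7, 1–16.

Borovkov, K., Mishura, Y., Novikov, A., Zhitlukhin, M., 2017. Bounds for expected maxima of Gaussian processes and their discrete approximations. *Stochastics* 89, 21–37.

Cai, T. T., Yuan, M., 2011. Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Ann. Statist.* 39, 2330–2355.

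Cascos, I., Molchanov, I., 2017. Band depths based on multiple time instances. arXiv:1703.09269.

Dudley, R. M., 1979. Lower layers in $\mathbb R^2$ and convex sets in $\mathbb R^3$ are not GB classes. In: *Probability in Banach Spaces II*. Lecture Notes in Math. 709. Springer, 97–102.

Dudley, R. M., 1982. Empirical and Poisson processes on classes of sets or functions too large for central limit theorems. *Z. Wahrsch. Verw. Gebiete* 61, 355–368.

Gijbels, I., Nagy, S., 2015. Consistency of non-integrated depths for functional data. *J. Multivariate Anal.* 140, 259–282.

Kuelbs, J., Zinn, J., 2015. Half-region depth for stochastic processes. *J. Multivariate Anal.* 142, 86–105.

Lei, J., 2020. Convergence and concentration of empirical measures under Wasserstein distance in unbounded functional spaces. *Bernoulli* 26, 767–798.

López-Pintado, S., Romo, J., 2009. On the concept of depth for functional data. *J. Amer. Statist. Assoc.* 104, 718–734.

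López-Pintado, S., Romo, J., 2011. A half-region depth for functional data. *Comput. Statist. Data Anal.* 55, 1679–1695.

Molchan, G. M., 1999. Maximum of a fractional Brownian motion: probabilities of small values. *Comm. Math. Phys.* 205, 97–111.

Molchanov, I. S., 1987. Uniform laws of large numbers for empirical associated functionals of random closed sets. *Theory Probab. Appl.* 32, 556–559.

Nagy, S., Gijbels, I., Hlubinka, D., 2016. Weak convergence of discretely observed functional data with applications. *J. Multivariate Anal.* 146, 46–62.

Tsybakov, A. B., 2009. *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W., Wellner, J. A., 1996. *Weak Convergence and Empirical Processes*. Springer. (Cited below as VW.)

Varadarajan, V. S., 1958. On the convergence of sample probability distributions. *Sankhyā* 19, 23–26.

## Supplementary Material

### S.1. Proofs of Theorems 1 and 4

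**Weak convergence.** Let $\omega(y,r)$ be the modulus of continuity of $y$. For every $r>0$, the bounded Lipschitz distance between $\tilde P_n$ and $P_n$ is at most
$$\frac1n\sum_{i=1}^n\big\{\min(2,\omega(X_i,r))+2\,\mathbb I[\nu(i)>r]\big\}.$$
Apply the law of large numbers, let $r\downarrow0$, and use Varadarajan's (1958) theorem that $P_n\to P$ weakly almost surely. It follows that $\tilde P_n\to P$ weakly in probability under (D), and almost surely if $\nu(i)\to0$ almost surely. This is the form of the theorem of Nagy, Gijbels and Hlubinka (2016) that we need. It reduces Theorem 1(ii) to Theorem 1(i), and gives (b)⇒(c) in Theorem 4.

**Envelopes.** Every compact subset of $\mathcal C$ lies in a set
$$K=\{y:\|y\|\le R,\ |y(s)-y(t)|\le w(|s-t|)\text{ for all }s,t\},$$
with $w$ a concave modulus. Such a set is closed under pointwise minima and maxima. Given any extended-real function $x$, truncate it to $[-R-1,R+1]$ and put
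$$x^-(t)=\inf_s\{x(s)+w(|s-t|)\},\qquad x^+(t)=\sup_s\{x(s)-w(|s-t|)\}.$$
Then $x^-\le x^+$, and both lie in a compact set $K'$ not depending on $x$. For $y\in K$,
$$y\le x\iff y\le x^-,\qquad y\ge x\iff y\ge x^+.\tag{S.1}$$

**Theorem 1(i).** Assume (N). Let $Q_n\to P$ weakly, and let $[a_n,b_n]$ be corridors. Choose $K$ with mass at least $1-\varepsilon$ under $P$ and all $Q_n$. By (S.1), replacing $[a_n,b_n]$ by $[a_n^+,b_n^-]$ changes each probability by at most $\varepsilon$.

Every subsequence has a further one along which $a_n^+\to a$ and $b_n^-\to b$ uniformly. By the portmanteau theorem, all limit points of $Q_n[a_n^+,b_n^-]$ and $P[a_n^+,b_n^-]$ along it lie between $\mathbb P(a<X<b)$ and $\mathbb P(a\le X\le b)$. These coincide by (N). Hence $\limsup\rho(Q_n,P)\le2\varepsilon$.

For the converse, let $Q_n$ be the distribution of $X\pm1/n$.

**Equivalence of (a) and (b).** Write $\underline y,\overline y$ for the pointwise minimum and maximum of $J$ curves. For $a,b\in\mathcal C$, set
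$$D(a,b;Q)=Q^J(\underline y\le a,\ \overline y\ge b)\quad\text{or}\quad D(a,b;Q)=\min\{Q(y\le a),Q(y\ge b)\},$$
for band and halfregion depth respectively. Define $D^\circ$ in the same way with strict inequalities.

Each of (a) and (b) implies $D(x\pm\delta;P)\to D(x;P)$ as $\delta\downarrow0$; for (b), shift the measure. We claim that this property gives
$$D^\circ(a,b;P)=D(a,b;P)\quad\text{whenever }a\le b.\tag{S.2}$$
For band depth, $D(a-\delta;P)\to P^J(\underline y<a\le\overline y)$. So the bands that contain $a$, and whose lower boundary touches $a$, form a null set. The same holds for $b$ and the upper boundary. These two sets cover the difference of the events in (S.2).

For halfregion depth,
$$\mathbb P(X<a)\ge\lim_{\delta\downarrow0}D(a-\delta;P)=D(a;P)\ge D(a,b;P),$$
and likewise $\mathbb P(X>b)\ge D(a,b;P)$. This proves the claim.

If $\|x'-x\|\le\delta$, then $D^\circ(x-\delta,x+\delta;P)\le D(x';P)\le D(x+\delta,x-\delta;P)$. Thus (S.2) implies (a).

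To deduce (b), take $Q_n$, $\varepsilon$ and $K$ as before. By (S.2), each pair $a\le b$ in $K'$ has a $\delta>0$ with
$$D(a+\delta,b-\delta;P)-D^\circ(a-\delta,b+\delta;P)<\varepsilon.\tag{S.3}$$
Finitely many of these $\delta$-neighbourhoods cover all such pairs. If $(x^-,x^+)$ lies in the neighbourhood of $(a,b)$ and $Q(K)\ge1-\varepsilon$, then (S.1) yields
$$D^\circ(a-\delta,b+\delta;Q)-J\varepsilon\le D(x;Q)\le D(a+\delta,b-\delta;Q)+J\varepsilon.$$
Apply the portmanteau theorem to the finitely many open and closed sets involved. It gives $\limsup_n\sup_x|D(x;Q_n)-D(x;P)|\le(2J+1)\varepsilon$, proving (b).

Condition (N) implies (b) by Theorem 1(i) and Lemma 2. We record a consequence of (S.2). Under (N), a band of two curves that contains $x$ almost surely does so strictly. One curve then lies below $x$ and the other above it, so
$$BD_2(x;P)=2F(x)\bar F(x).\tag{S.4}$$

**The converses.** If (a) fails, then by symmetry we may assume that $\lim_{\delta\downarrow0}D(x-\delta;P)=D(x;P)-\eta$ for some $x$ and $\eta>0$. Put
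$$x_n=x-\min\{1/n,\ |\tilde X_1-x|,\dots,|\tilde X_n-x|\}.$$
For $i\le n$, every inequality $\tilde X_i(t)\le x(t)$ or $\tilde X_i(t)\ge x(t)$ remains true with $x_n$ in place of $x$. Hence $D(x_n;\tilde P_n)\ge D(x;\tilde P_n)$.

Draw $J$ new curves independently of the data, and let $\tau$ be the first maximizer of $\underline y-x$. By (M) and Fubini's theorem, $x_n(\tau)<x(\tau)$ almost surely. Up to a null set, $\underline y\le x_n$ therefore implies $\underline y<x$. As $x_n\ge x-1/n$, we get $\limsup D(x_n;P)\le D(x;P)-\eta$ almost surely. Thus $\liminf\Delta_n\ge\eta/2$.

If $F$ is discontinuous at $x$, the same $x_n$ satisfies $\tilde P_n(y\le x_n)\ge\tilde P_n(y\le x)$ and $F(x_n)\le\mathbb P(X<x)<F(x)$. The case of $\bar F$ is symmetric. This proves Theorem 1(iii). ∎

### S.2. Proof of Proposition 1

Only the increments of $X$ matter. We may thus take $X(t)=W(e^{i\xi t}-1)$, with $W$ an isonormal process on the real Hilbert space of Hermitian functions in $L^2(f(\xi)d\xi)$.

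Let $V$ be centred and jointly Gaussian with $X$, with $\operatorname{Cov}(X(t),V)=g(t)-g(0)$. For a nonnegative functional $\Phi$ of the increments, the Cameron–Martin formula reads
$$\mathbb E\Phi(X+g)=\mathbb E\big[\Phi(X)\exp(V-\mathbb EV^2/2)\big].\tag{S.5}$$
If $g(t)=\int e^{i\xi t}\hat g(\xi)d\xi$ is smooth with compact support, then $V=W(\overline{\hat g}/f)$ qualifies, and $\mathbb EV^2=\int|\hat g|^2/f$.

Fix a smooth $\chi$ with $\mathbb I_{[-1,1]}\le\chi\le\mathbb I_{(-2,2)}$. For $g=\chi((\cdot-t_0)/R)$ and $R\le1$, the lower bound on $f$ gives $\mathbb EV^2\le CR^{-2H}$. Put $\gamma=H^2$, so that $\max(0,2H-1)<\gamma<H$. Write $\tau(\cdot)$ for the first maximizer.

**Step 1: few intervals are nearly maximal.** Let $r=2^{-k}\le1$, and let $I$ range over the closed dyadic intervals of length $r$. For $\lambda>0$, let $\mathcal A_I(\lambda)$ be the event that some $t\in I$ satisfies
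$$U(u)\le U(t)+\lambda r^{H-\gamma}(r+|u-t|)^\gamma\quad\text{for all }u\in[0,1].$$
Put $N_r(\lambda)=\sum_I\mathbb P(\mathcal A_I(\lambda))$. We show that
$$\sup_{r,h}N_r(\lambda)<\infty\quad\text{for every }\lambda.\tag{S.6}$$

Let $t_I$ be the centre of $I$, let $I^*=[t_I-2r,t_I+2r]$, and set
$$g_I(u)=r^H\sum_{j=0}^k2^{j\gamma}\chi\Big(\frac{u-t_I}{2^jr}\Big).$$
The corresponding variable $V_I$ has standard deviation at most $C\sum_j2^{j(\gamma-H)}\le C$. The function $g_I$ takes its maximal value on all of $I$. For $d=|u-t_I|\le1$,
$$g_I(t_I)-g_I(u)\le Cr^H(d/r)^\gamma,\qquad g_I(t_I)-g_I(u)\ge r^H\Big(\frac d{4r}\Big)^\gamma\ \text{ if }d\ge2r.\tag{S.7}$$
The upper bound holds because terms with $2^jr\ge d$ do not contribute. The lower bound comes from the largest $j$ with $2^{j+1}r\le d$.

Define $S_r(\lambda)=\sum_I\mathbb P(\tau(U+\lambda g_I)\in I^*)$. Each point lies in at most five of the $I^*$, so $S_r(0)\le5$. We need three inequalities.

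First, let $t$ witness $\mathcal A_I(\lambda)$ and let $u\notin I^*$. Then $r+|u-t|\le2d$, and (S.7) gives $U(u)-U(t)<8\lambda\{g_I(t)-g_I(u)\}$. Hence
$$N_r(\lambda)\le S_r(8\lambda).$$

Second, let $t=\tau(U+\lambda g_I)\in I^*$. Then $U(u)-U(t)\le\lambda\{g_I(t_I)-g_I(u)\}$ for all $u$, and $d\le|u-t|+2r$. By (S.7), $\mathcal A_{I'}(C_1\lambda)$ occurs for one of the at most five intervals $I'$ meeting $I^*$, where $C_1$ is a fixed constant. Hence
$$S_r(\lambda)\le5N_r(C_1\lambda).$$

Third, (S.5) and the Cauchy–Schwarz inequality give
$$S_r(\lambda)^2=\Big(\sum_I\mathbb E\big[\mathbb I[\tau(U)\in I^*]\,e^{\lambda V_I-\lambda^2\mathbb EV_I^2/2}\big]\Big)^2\le e^{C\lambda^2}S_r(0)\,S_r(2\lambda).$$

Together, these yield
$$N_r(\lambda)^2\le25e^{C\lambda^2}N_r(16C_1\lambda).\tag{S.8}$$

Choose a power of two $M\ge2$ with $M^{H-\gamma}\ge16C_1$. If $Mr\le1$, then $\mathcal A_I(\lambda)$ implies $\mathcal A_{I'}(\lambda/(16C_1))$ for the dyadic ancestor $I'$ of length $Mr$. Applying (S.8) at scale $Mr$,
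$$N_r(\lambda)\le MN_{Mr}\big(\lambda/(16C_1)\big)\le5Me^{C\lambda^2}N_{Mr}(\lambda)^{1/2}.$$
If $Mr>1$, then $N_r(\lambda)\le M$. Induction from coarse to fine scales gives $N_r(\lambda)\le25M^2e^{2C\lambda^2}$, proving (S.6).

For (1), we may assume $\delta\le1$. Take the smallest dyadic $r$ with $r^H\ge\delta$. The expected measure is then at most $rN_r(1)\le C\delta^{1/H}$.

**Step 2: oscillation at the maximizer.** Two increments of $X$, over intervals of lengths $a$ and $d$, have covariance bounded in absolute value by
$$\int\min(2,a|\xi|)\min(2,d|\xi|)f(\xi)\,d\xi\le Cd^\gamma\int\min(1,a|\xi|)|\xi|^{\gamma-1-2H}d\xi=Ca^{2H-\gamma}d^\gamma.$$
Let $V$ be $\pm a^{-H}$ times an increment over an interval of length $a\le r$. Then $\mathbb EV^2\le C$, and the corresponding shift $g$ satisfies $|g(u)-g(t)|\le Cr^{H-\gamma}|u-t|^\gamma$. By (S.5),
$$\mathbb E\big[e^V\,\mathbb I[\tau\in I]\big]\le C\,\mathbb P(\tau(U+g)\in I)\le C\,\mathbb P(\mathcal A_I(C)).\tag{S.9}$$

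Consider the first dyadic interval of length $r$ containing $\tau$, together with its neighbours. Their union has at most $3\cdot2^j$ dyadic subintervals of length $a=2^{-j}r$. Let $M_j$ be $a^{-H}$ times the largest absolute increment over these subintervals. Sum (S.9) over signs, subintervals and $I$, and use (S.6). This gives $\mathbb Ee^{M_j}\le C2^j$, and so $\|M_j\|_{L^p}\le C_p(1+j)$.

By dyadic expansion, the supremum in (2) is at most $3\sum_{j\ge0}(2^{-j}r)^HM_j$ before taking the $p$th power. Minkowski's inequality proves (2) for dyadic $r\le1$, and monotonicity extends it to all $r$. ∎

### S.3. Proofs of Theorems 2 and 3(i)

Under (G), put $\beta=H$. An *$r$-interpolant* of $y$ is $y$ itself or an interpolant from a design of mesh at most $r$. If $\alpha>1$, that design must contain both endpoints.

**Lemma S.1.** *Assume (L) and (S), or assume (G). For each $r\in(0,1]$ there is a family of at most $e^{C/r}$ pairs of Borel sets $E^-\subset E^+$ with $P(E^+\setminus E^-)\le Cr^\beta$, such that every corridor $E$ has a pair satisfying*
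$$y\in E^-\ \Rightarrow\ \tilde y\in E\ \Rightarrow\ y\in E^+$$
*for all $y\in\mathcal C$ and all $r$-interpolants $\tilde y$ of $y$.*

*Proof.* It suffices to treat $E=\{y\le b\}$. Lower boundaries are symmetric, and the resulting pairs can be intersected.

*Under (L) and (S).* Put $u=Br^{\beta-\alpha}$, $\delta=ur^\alpha=Br^\beta$ and $K=\{\|y\|_\alpha\le u\}$. Then $P(K^c)\le r^\beta$, and $\|\tilde y-y\|\le\delta$ for $y\in K$.

Let $K_b=\{y\in K:y\le b+\delta\}$. If this set is empty, use the pair $(\emptyset,K^c)$. Otherwise let $v$ be its pointwise supremum. For $y\in K$,
$$y\le v-2\delta\ \Rightarrow\ \tilde y\le b\ \Rightarrow\ y\le v.$$
We claim that every such $v$ is within $2\delta$ of a member $g$ of a fixed family of $e^{C/r}$ continuous functions.

If $\alpha\le1$, then $v\in K$. The $\delta$-entropy of $K$ in the uniform norm is at most $C(u/\delta)^{1/\alpha}=C/r$ (VW, Theorem 2.7.1).

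If $\alpha>1$, put $M=\delta/r^2\ge u$ and
$$v^*(t)=\sup_{y\in K_b,\ s\in[0,1]}\{y(s)+y'(s)(t-s)-M(t-s)^2\}.$$
Since $u|t-s|^\alpha\le\delta+M(t-s)^2$, we have $v\le v^*\le v+\delta$. The function $v^*(t)+Mt^2$ is convex, with uniform norm and Lipschitz constant at most $6M$. Such functions have $\delta$-entropy at most $C(M/\delta)^{1/2}=C/r$ (VW, Corollary 2.7.10). This proves the claim.

Take $E^-=K\cap\{y\le g-4\delta\}$ and $E^+=K^c\cup\{y\le g+2\delta\}$. By (L), the gap has probability at most $r^\beta+6A\delta$.

*Under (G).* Put $\delta=r^H$, $\Lambda=\delta/r$ and $K=\{\|y\|<1/\delta\}$, so that $P(K^c)\le C\delta$. For curves in $K$, we may truncate $b$ to $[-1/\delta,1/\delta]$. Let
$$y_\Lambda(t)=\inf_s\{y(s)+\Lambda|s-t|\}$$
be the largest $\Lambda$-Lipschitz minorant of $y$. The $\Lambda$-Lipschitz functions bounded by $1/\delta$ have $(\delta/2)$-entropy at most $C\{\Lambda/\delta+\log(2/\delta)\}\le C/r$. Hence $g\le b_\Lambda\le g+\delta$ for some $g$ in a fixed family of $e^{C/r}$ continuous functions.

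The value $\tilde y(t)$ is a convex combination of values $y(s)$ with $|s-t|\le r$. Thus $y\le g-\delta$ implies $\tilde y\le b_\Lambda\le b$. Also $y_\Lambda\le\tilde y+\delta$, so $\tilde y\le b$ implies $y_\Lambda\le b_\Lambda+\delta$. We can therefore take
$$E^-=K\cap\{y\le g-\delta\},\qquad E^+=K^c\cup\{y_\Lambda\le g+2\delta\}.$$
Condition on $Y$ and use the bounded density of $Z$. With $\tau$ the first maximizer of $X-g$,
$$P(E^+\setminus E^-)\le C\delta+C\,\mathbb E\{\max(X-g)-\max(X_\Lambda-g)\}\le C\delta+C\,\mathbb E\{X(\tau)-X_\Lambda(\tau)\}.$$
Let $O_R=\sup_{|s-\tau|\le R}|X(s)-X(\tau)|$. Then
$$X(\tau)-X_\Lambda(\tau)\le O_r+\sum_{j\ge1}(O_{2^jr}-2^{j-1}\delta)_+.$$
Use $(a-a')_+\le a^p/(a')^{p-1}$ and (2), with $p>1/(1-H)$. The expectation is at most $C\delta\sum_{j\ge0}2^{j(Hp-p+1)}\le C\delta$. ∎

**Complete data.** Let $k$ be the largest integer with $2^k\le n^{1/(1+\beta)}$. For a corridor $E$, let $(E_j^-,E_j^+)$ be its pair for $r=2^{-j}$, and put $E_{-1}^+=\emptyset$. Then
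$$(P_n-P)(E)\le C2^{-k\beta}+\sum_{j=0}^k(P_n-P)\big(\mathbb I_{E_j^+}-\mathbb I_{E_{j-1}^+}\big).$$
For $N$ functions bounded by one, with second moments at most $v$, Bernstein's inequality bounds the expected maximal deviation by $C\{\sqrt{v\log(2N)/n}+\log(2N)/n\}$ (VW, Lemmas 2.2.9 and 2.2.10). In the $j$th term, $v\le C2^{-j\beta}$ and $\log(2N)\le C2^j$. Lower deviations are treated with the sets $E_j^-$. Hence
$$\mathbb E\rho(P_n,P)\le C2^{-k\beta}+C\sum_{j=0}^k\Big(\frac{2^{j(1-\beta)/2}}{\sqrt n}+\frac{2^j}n\Big)\le C\varepsilon_n(\beta).\tag{S.10}$$

**Discretization.** Let $r_i$ attain the $i$th infimum in $d_n(\beta)$ up to $1/n$. Let $j(i)$ be the largest $j\le k$ with $2^{-j}\ge r_i$. By Lemma S.1,
$$|\mathbb I_E(\tilde X_i)-\mathbb I_E(X_i)|\le\mathbb I[\nu(i)>r_i]+\mathbb I\big[X_i\in E^+_{j(i)}\setminus E^-_{j(i)}\big].$$
The maximum of $N$ binomial variables with means at most $\mu$ has expectation at most $2\mu+\log N$, by Jensen's inequality for the exponential. Apply this to each group $\{i:j(i)=j\}$ and sum over $j\le k$. We obtain
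$$\mathbb E\rho(\tilde P_n,P_n)\le C\{d_n(\beta)+n^{-\beta/(1+\beta)}\}.\tag{S.11}$$
Together, (S.10) and (S.11) prove Theorems 2(i) and 3(i).

By Lemma S.1, the $L^2(P)$ bracketing entropy of $\mathcal E$ at level $\varepsilon$ is at most $C\varepsilon^{-2/\beta}$. For $\beta>1$ its square root is integrable at zero, so $\mathcal E$ is $P$-Donsker (VW, Theorem 2.5.6). Under the assumptions of Theorem 2(ii), the bound (S.11) is $o(n^{-1/2})$, and that assertion follows. ∎

### S.4. Proof of Theorem 5(i) and (ii)

Part (i) follows from Lemma 2. In part (ii), Lemma 2 and Theorem 2(ii) allow us to replace $\tilde P_n$ by $P_n$. Let $\Gamma_x$ be the set of $J$-tuples whose band contains $x$, and put $\mathbb Z_n(x)=\sqrt n(P_n^J-P^J)(\Gamma_x)$.

Finite-dimensional convergence is the central limit theorem for bounded $V$-statistics. It remains to find finite partitions of $\mathcal C$ on whose cells $\mathbb Z_n$ has asymptotically small oscillation in probability (VW, Theorems 1.5.4 and 1.5.6).

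Since (L) implies (N), the finite cover in (S.3) is available. For any $\eta>0$ it yields a finite partition with the following property. Each cell has a Borel set $\Xi\subset\mathcal C^J$ with $P^J(\Xi)\le\eta^2$, such that $\Gamma_x\triangle\Gamma_{x'}\subset\Xi$ for all $x,x'$ in the cell. Indeed, take the difference of the two events in (S.3), together with the complement of $K^J$.

Put $\mathbb G_n=\sqrt n(P_n-P)$, and let $\psi_n(\eta)$ be the supremum of $|\mathbb G_n(E)-\mathbb G_n(E')|$ over corridors with $P(E\triangle E')\le\eta$. We have
$$\sqrt n(P_n^J-P^J)=\sum_{j=1}^JP_n^{j-1}\otimes\mathbb G_n\otimes P^{J-j},$$
and the sections of $\Gamma_x$ in one coordinate are corridors. Distinguish whether the corresponding section of $\Xi$ has probability at most $\eta$, and use Markov's inequality otherwise. For $x,x'$ in one cell,
$$|\mathbb Z_n(x)-\mathbb Z_n(x')|\le J\psi_n(\eta)+\frac{2\sqrt n\,\rho(P_n,P)}{\eta}\sum_{j=1}^J(P_n^{j-1}\otimes P^{J-j+1})(\Xi).$$
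For each of the finitely many cells, the last sum converges almost surely to $JP^J(\Xi)\le J\eta^2$. By the Donsker property, $\sqrt n\rho(P_n,P)$ is bounded in probability, and $\psi_n(\eta)\to0$ in probability as $n\to\infty$ and then $\eta\to0$. ∎

### S.5. Proofs of Theorems 3(ii) and 5(iii)

Only the lower bounds remain. We begin with two facts.

First, for $t\in[1/8,7/8]$,
$$\mathbb P(X(t)\ge\max X-\delta)\le C\delta^{1/H},\qquad\mathbb P(X\le0,\ X(t)\ge-\delta)\le C\delta^{1+1/H}.\tag{S.12}$$
To see this, restrict the maximum to $|s-t|\le1/8$. The resulting probability is at least as large, and does not depend on $t$ because the increments are stationary. Integrate it over $t\in I_0=[1/2,5/8]$, and apply (1) with $h=0$ on $I_0$ and $h=\infty$ elsewhere. This gives the first bound. The second follows by conditioning on $Y$.

Second, for large $M$ the event
$$\Omega_0=\{\|Y\|\le M,\ Y(1/2)>1+Y(t)\text{ for all }t\notin(1/4,3/4)\}$$
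has probability $p_0>0$. This follows from (S.5) with a high smooth bump supported in $(1/4,3/4)$. On $\Omega_0$, the conditional density of $\max X$ given $Y$ is at least some $\kappa>0$ on $[-1,1]$. Note also that $F(0)=\bar F(0)>0$.

**The term $m^{-H}$.** Let $m<\infty$ and $\delta=\varepsilon m^{-H}$, with $\varepsilon$ small. By (S.12),
$$\mathbb P(\Omega_0,\ \max\tilde X<\max X-\delta)\ge p_0-Cm\delta^{1/H}\ge p_0/2.$$
This event depends only on $Y$. On it, $\max X\in(0,\delta]$ has conditional probability at least $\kappa\delta$. Since $X\le0$ implies $\tilde X\le0$, we obtain
$$\mathbb P(\tilde X\le0)=\mathbb P(\tilde X\ge0)\ge F(0)+cm^{-H}.$$
Almost surely, $BD_2(0;\tilde P_n)\ge2\tilde P_n(y\le0)\tilde P_n(y\ge0)$. In view of (S.4), the expected errors of $F$, $HD$ and $BD_2$ at $x=0$ are at least $cm^{-H}-Cn^{-1/2}$.

**The term $n^{-H/(1+H)}$.** Now let $\delta=\varepsilon n^{-H/(1+H)}$, with $\varepsilon$ small and fixed, so that $n^{-1/2}=o(\delta)$. Put $S=\{i\le n:X_i\le0\}$. Let $x$ be the $m$-grid interpolant of $\max(-\delta,\max_{i\in S}X_i)$. Then $-\delta\le x\le0$, and $\tilde X_i\le x$ for $i\in S$.

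With probability at least $\kappa p_0\delta$, a new curve has its maximum in $(-\delta,0]$, attained at some $\tau\in(1/4,3/4)$. Apply (S.12) at the grid points adjacent to $\tau$, or at $\tau$ itself if $m=\infty$. Given the new curve, $x(\tau)=-\delta$ with probability at least $1-Cn\delta^{1+1/H}\ge1/2$. Therefore
$$\mathbb E\{F(0)-F(x)\}\ge\kappa p_0\delta/2.\tag{S.13}$$
On the other hand, $\tilde P_n(y\le x)\ge P_n(y\le0)$ and $\tilde P_n(y\ge x)\ge P_n(y\ge0)$. The expected errors of $F$ and $HD$ at $x$ are thus at least $c\delta-Cn^{-1/2}$.

For band depth, put $y^*\equiv-1$ if $y\le0$, and $y^*=y$ otherwise. Let $P^*$ and $P_n^*$ be the images of $P$ and $P_n$. Condition on $S$ and the curves indexed by it. Then $x$ is fixed, and the other curves are independent with distribution $P(\cdot\mid y\not\le0)$. In the cases of the theorem, almost surely,
$$BD_J(x;\tilde P_n)\ge BD_J(x;P_n^*).$$
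For $m=\infty$, this holds because the replaced curves lie below $x$. For $J=2$, a band counted on the right almost surely has one curve below $x$ and one above it, as in (S.4). Interpolation preserves these inequalities, since $x$ is affine between grid points, and $\tilde X_i\le x$ for $i\in S$.

The conditional variance of $BD_J(x;P_n^*)$ is $O(1/n)$. Its conditional mean is within $J\big||S|/n-F(0)\big|+J^2/n$ of $BD_J(x;P^*)$. So it suffices to show that
$$\mathbb E\{BD_J(x;P^*)-BD_J(x;P)\}\ge c\delta.\tag{S.14}$$

Draw new curves $y_1,\dots,y_J$ from $P$ and replace them by $y_1^*,\dots,y_J^*$. The band gains $x$ whenever $y_1\le0$, $y_1\not\le x$, and all the other curves are positive. By (S.13), this has probability at least $c\delta$.

The band can lose $x$ only if some $\max y_j$ lies in $[-\delta,0]$. Two such curves occur with probability $O(\delta^2)$. Suppose that $y_1$ is the only one, and put $v=\max(-1,y_2^*,\dots,y_J^*)$. A loss requires
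$$\min v<0\quad\text{and}\quad\{v<-\delta\}\subset\{y_1\ge-\delta\}.$$
Let $\eta=\delta^{1/(2H)}$. By (1), conditioning on $Y$ and Markov's inequality,
$$\mathbb P(y_1\le0,\ \operatorname{Leb}\{y_1\ge-\delta\}>\eta)\le C\delta^{1+1/H}/\eta=o(\delta).$$
As $v$ is independent of $y_1$, the remaining losses have probability at most
$$C\delta\,\mathbb P(\min v<0,\ \operatorname{Leb}\{v<-\delta\}\le\eta).$$
This is $o(\delta)$ by dominated convergence, because $v$ is continuous and does not depend on $\delta$. Hence (S.14) holds for large $n$, uniformly in $m\ge8$.

Averaging the two lower bounds completes the proof. ∎

### S.6. Proof of Theorem 6

Let $\psi\ge0$ be smooth, supported in $(0,1)$, with maximum one. For $l=1,\dots,k$, put $\psi_l(t)=\psi(kt-l+1)$. Let $\delta=\kappa k^{-\alpha}$, where $\kappa\le1/4$ is so small that $\|2\delta\psi_l\|_\alpha\le1$. Given $p_l\ge0$ with $\sum_lp_l\le\delta$, and $T$ uniform on $(0,1)$, let
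$$X=\begin{cases}1+T&\text{with probability }1/2,\\ -T&\text{with probability }1/2-\delta,\\ -\delta T&\text{with probability }\delta-\sum_lp_l,\\ -\delta T+2\delta\psi_l&\text{with probability }p_l\quad(\text{type }l).\end{cases}$$
Then $\|X\|_\alpha\le2$. Lemma 1(a), applied to each component, gives (L) with constant $2$. Call the curves of the first kind upper, and all others lower.

For $S\subset\{1,\dots,k\}$, put $x_S=2\delta\sum_{l\notin S}\psi_l$. Only the upper curves lie above $x_S$. A lower curve lies below $x_S$ unless it has a type $l\in S$, and then it exceeds $x_S$ only within the support of $\psi_l$, including at its peak. A band therefore contains $x_S$ exactly when it has both upper and lower curves, and its lower curves are not all of one type $l\in S$. Consequently,
$$D(x_S;P)=\text{const}-\sum_{l\in S}\varphi(p_l),\tag{S.15}$$
where $\varphi(p)=p$ for $HD$, and $\varphi(p)=(1/2+p)^J-2^{-J}-p^J$ for $BD_J$. In both cases $\varphi'\ge J2^{1-J}$.

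On the $m$-grid with $m<\infty$, take $k=m$. The distribution of the data then does not depend on $(p_l)$. Comparing $p_l\equiv0$ with $p_l\equiv\delta/k$ in (S.15) gives $R_n\ge cm^{-\alpha}$.

For the other bounds, take $p_l=\delta(1+\theta\omega_l)/(3k)$, with $\omega\in\{0,1\}^k$ and $0<\theta\le1$. By (S.15), the uniform distance between the depths for $\omega$ and $\omega'$ is at least $c\delta\theta/k$ times their Hamming distance. Choosing the nearest $\omega$ turns any depth estimator into an estimator of $\omega$.

Assouad's argument (Tsybakov, 2009, Section 2.7.2) bounds the expected Hamming error under the uniform prior from below by $\frac12\sum_l(1-\mathrm{TV}_l)$. Here $\mathrm{TV}_l$ is the largest total variation distance between data distributions whose parameters differ only in coordinate $l$. Thus
$$R_n\ge\frac{c\delta\theta}k\sum_{l=1}^k(1-\mathrm{TV}_l).$$
For one complete curve, changing $\omega_l$ gives a Kullback–Leibler divergence of at most
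$$\Big(\frac{\delta\theta}{3k}\Big)^2\Big(\frac{3k}\delta+\frac3\delta\Big)\le\frac{\delta\theta^2}k,$$
by the $\chi^2$ bound for the mixing weights. Pinsker's inequality then gives $R_n\ge c\delta\theta$ whenever $n\delta\theta^2\le k$.

The choice $k=1$, $\theta=n^{-1/2}$ yields the term $n^{-1/2}$. The choice $k=\lceil n^{1/(1+\alpha)}\rceil$, $\theta=1$ yields $n^{-\alpha/(1+\alpha)}$. Attainment for $\alpha\ne1$ is Theorem 5(i) with $q=\infty$. This proves (i).

For (ii), run the same argument conditionally on the design. Changing $\omega_l$ affects the data of only those $n_l$ curves that are observed in the support of $\psi_l$. As $\sum_ln_l\le nm$, at least half of the indices have $n_l\le2nm/k$. With $\theta=1$ and $k=\lceil(nm)^{1/(2+\alpha)}\rceil$, the divergence for each such index is at most $2\kappa\le1/2$. Hence $R_n\ge c\delta\ge c(nm)^{-\alpha/(2+\alpha)}$. ∎
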